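# The Number of Nonnegativity Constraints Needed for Convex Curve Fitting and for Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nonnegative slack variables make a cubic piece of a fitted curve convex. For higher degrees, a fixed linear system that guarantees convexity must reject some convex curves. We ask how many nonnegative variables it needs if it must accept every curve whose second derivative is positive with relative margin $\delta$. For pieces of degree six or seven the answer, as $\delta\to0$, is $\log^2(1/\delta)/(\log\log(1/\delta))^{\Theta(1)}$.

The underlying quantity is the extension complexity of the cyclic polytope on $n$ equally spaced points. In dimensions $4\le d\le n^{1/100}$ we prove the lower bound $\Omega\big((d\log n)^2/\log^3(d\log n)\big)$. For fixed $d$, arguments that use only the face lattice cannot give more than order $\log n$.

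In dimensions four and five we also prove the upper bound $O(\log^2 n\,\log\log\log n/\log\log n)$. The known formulation of size $O(\log^2 n)$ therefore has the correct exponent, but is not of optimal order.

## 1. INTRODUCTION

This paper determines how far the treatment of convexity by Haskell and Hanson [1] extends beyond cubics. Their Problem NNLSE admits free variables, nonnegative variables and linear equations. In Section 4.1 of [1] they fit a convex curve, and they choose cubic pieces because convexity is then a linear constraint. A piece of degree $d+2$ leads to the following problem for its second derivative $q$.

**(1) Problem SIGN.** Given $d$ and $0<\delta<1$, find a system

$$E_1q+E_2y+E_3w=f,\qquad w\ge0,$$

in the coefficients of a polynomial $q$ of degree at most $d$ and in auxiliary vectors $y,w$, such that

- (a) the system is solvable for $y,w$ only if $q\ge0$ on $[0,1]$;
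- (b) the system is solvable whenever $q\ge\delta\|q\|$ on $[0,1]$.

Here $\|q\|$ is the maximum norm on $[0,1]$. Let $\rho(d,\delta)$ be the least possible number of components of $w$. Free variables and equations are not counted, and the matrices may have arbitrary real entries.

We reduce Problem SIGN to a discrete problem. Nonnegative functions $u_1,\dots,u_r$ *generate* a family of functions on a set if each member agrees there with a nonnegative combination of the $u_i$.

**(2) Problem GRID.** Given $n>d$, generate on $T=\{0,\dots,n-1\}$ all polynomials of degree at most $d$ that are nonnegative on $T$.

Let $\mathrm{xc}(d,n)$ be the least number of generators. By the factorization theorem of Yannakakis [2], this is the extension complexity of the cyclic polytope $\mathrm{conv}\{(t,t^2,\dots,t^d):t\in T\}$, that is, the least number of facets of a polytope that projects onto it.

Throughout, $\log$ has base two, and $c,C$ are positive absolute constants.

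**Theorem 1.** For all sufficiently large $n$ and all $4\le d\le n^{1/100}$,

$$\mathrm{xc}(d,n)\ \ge\ c\,\frac{(d\log n)^2}{\log^3(d\log n)}.$$

**Theorem 2.** For $d=4,5$ and all sufficiently large $n$,

$$\mathrm{xc}(d,n)\ \le\ C\,\frac{\log^2n\;\log\log\log n}{\log\log n}.$$

**Theorem 3.** Let $\delta$ be sufficiently small and put $\Delta=\log(1/\delta)$. Then

$$\rho(d,\delta)\ge c\,\frac{\Delta^2}{\log^3\Delta}\quad(d\ge4),\qquad\quad \rho(d,\delta)\le C\,\frac{\Delta^2\log\log\Delta}{\log\Delta}\quad(d=4,5).$$

Sections 2 and 3 prove Theorems 1 and 2 and can be read independently. Section 4 proves Theorem 3 and returns to curve fitting.

Ben-Tal and Nemirovski [3] showed that a disk can be approximated to accuracy $\delta$ with $O(\log(1/\delta))$ inequalities and auxiliary variables. Theorem 3 shows that this rate is impossible for nonnegative quartics. Exact formulations of shape constraints do exist if semidefinite constraints are allowed; see Papp and Alizadeh [4].

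The closest earlier work is that of Bogomolov, Fiorini, Maksimenko and Pashkovich [5]. Their Theorem 5 and Lemma 4 give, for $d\ge2$,

$$\mathrm{xc}(d,n)\le2\big(2\lfloor\log(n-1)\rfloor+2\big)^{\lfloor d/2\rfloor},\qquad \mathrm{xc}(5,n)\le2\,\mathrm{xc}(4,n-1).\tag{3}$$

They point out that no matching lower bound was available. They also note that, by [6], bounds depending only on the combinatorial type are $O(d^2\log n)$. Theorem 1 passes this barrier whenever $\log d=o((\log n)^{1/3})$. We know of no earlier superlogarithmic bound for these polytopes in any fixed dimension. The much larger bounds of [7] concern irregularly placed points and do not apply here.

Three ingredients below are borrowed. The count in Lemma 5 is the standard one for cover-free families [8]. Lemma 6 is a modular version of the construction of Ruzsa–Szemerédi graphs by Fischer et al. [9]. Lemma 9 adapts the reflections of [3] and [5].

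## 2. A LOWER BOUND BY COUNTING LEVEL SETS

In this section we prove Theorem 1. A generator that carries much of the value of $(t-a)^2(t-b)^2$ at a point $t$ must be small on an interval around $a$ and also at $b$. We show that, on average, a generator can meet the first requirement at only a few scales $|t-a|$. The second requirement forces the generators available at one scale to distinguish $t$ from many distant points $b$.

Let $n=2^L$ be sufficiently large and let $m$ be an integer with $1\le m\le n^{1/100}$. Put $\nu=\log(mL)$, so that $5\le\nu\le L/50$. Define

$$\mathcal P_m=\Big\{\,1+\prod_{i=1}^{2m}(t-a_i)^2\ :\ a_1,\dots,a_{2m}\in T\Big\}.$$

In Lemmas 1–4 we assume that $u_1,\dots,u_r$ generate $\mathcal P_m$ on $T$ and that $r\le(mL)^2$.

**Lemma 1.** There are points $z_1,\dots,z_{m-1}\in T$ and sets $S_1,\dots,S_B\subseteq T$, with $B=6mLr$, such that the following hold.

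(a) $\sum_\beta|S_\beta|\le rn/m$.

(b) Let $p\in\mathcal P_m$ and $t\in T$, and suppose $p(z_l)<p(t)/(2r)$ for all $l$. Then some $S_\beta$ contains $t$ and satisfies $p\ge p(t)/(2r)$ on $S_\beta$.

*Proof:* Fix a representation $p=\sum c_i(p)u_i$ of each $p\in\mathcal P_m$. Ignore unused generators, and scale the others so that $\max_pc_i(p)=1$. Then $u_i\le n^{4m}$. Consequently each $u_i$ has at most $4mL+2\nu+1\le6mL$ nonempty *bands*

$$\{t:\ 2^j\le r\,u_i(t)<2^{j+1}\},\qquad j=0,1,2,\dots.$$

If $t,z_1,\dots,z_{m-1}$ are independent and uniform on $T$, then by symmetry the event

$$u_i(t)>u_i(z_l)\quad\text{for all }l\tag{4}$$

has probability at most $1/m$. Fix the $z_l$ so that at most $rn/m$ pairs $(i,t)$ satisfy Eq. (4). From each band of $u_i$, delete the points that violate Eq. (4). The resulting sets, padded with empty sets, are the $S_\beta$. They satisfy (a).

For (b), choose $i$ with $c_i(p)u_i(t)\ge p(t)/r$. Then $u_i(t)\ge1/r$, so $t$ lies in a band of $u_i$. Every $s$ with $u_i(s)\ge u_i(t)/2$ satisfies

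$$p(s)\ge c_i(p)u_i(s)\ge p(t)/(2r).$$

This applies to all points of the band. By hypothesis it applies to no $z_l$, so Eq. (4) holds and $t$ was not deleted. ∎

Let $Q$ be the least power of two with $Q^2>128r$. Then $\log Q\le\nu+5\le2\nu$. Put

$$J=\lfloor L/(2\log Q)\rfloor\ge L/(8\nu).$$

For $0\le j\le J$, divide $T$ into consecutive *blocks* of $Q^j$ points, noting that $Q^j\le\sqrt n$. Let $X_j(t)$ be the block containing $t$. For $j\ge1$ it consists of $Q$ smaller blocks, called its *children*. Let $e_j(S,t)$ be the fraction of these children that are disjoint from $S$.

**Lemma 2.** Every nonempty $S\subseteq T$ satisfies

$$\sum_{t\in S}\sum_{j=1}^Je_j(S,t)\le|S|\ln\frac n{|S|}.$$

*Proof:* Choose a block of size $Q^J$ uniformly. If it meets $S$, descend repeatedly to a child chosen uniformly among those meeting $S$. A point $t\in S$ is reached with probability

$$\frac1n\prod_{j=1}^J\frac1{1-e_j(S,t)}\ \ge\ \frac1n\exp\sum_{j=1}^Je_j(S,t).$$

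These probabilities sum to at most one. Jensen's inequality gives the result. ∎

For a point $t$ and a child $A$ of $X_j(t)$, define the *list*

$$\Lambda(t,A)=\{\beta:\ t\in S_\beta,\ S_\beta\cap A=\emptyset\}.$$

**Lemma 3.** Put $\lambda=64r\nu^2/(mL)$. There are a level $j\in\{1,\dots,J\}$ and a set $Y\subseteq T$ with $|Y|\ge n^{1/3}$ such that the following hold, with $h=Q^j$.

(a) The points of $Y$ are at distance at least $4m\sqrt n$ from each other and from all $z_l$.

(b) For each $t\in Y$ there is a child $A_t$ of $X_j(t)$, with first point $a_t$, such that $|t-a_t|\ge h/4$ and $|\Lambda(t,A_t)|\le\lambda$.

*Proof:* Choose $t\in T$ uniformly, and let $A_j$ be a uniform child of $X_j(t)$. Write $\sigma_\beta=|S_\beta|/n$. We use the inequality $\sigma\ln(1/\sigma)\le\sigma\ln K+1/K$ with $K=6m^2L$. By Lemmas 2 and 1(a),

$$\sum_{j=1}^J\mathbb E|\Lambda(t,A_j)|\le\sum_\beta\sigma_\beta\ln\frac1{\sigma_\beta}\le\frac rm\big(\ln(6m^2L)+1\big)\le\frac{2r\nu}m.$$

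Hence $\mathbb E|\Lambda(t,A_j)|\le\lambda/4$ for some $j$. At this level the list has size greater than $\lambda$ with probability at most $1/4$. The first point of $A_j$ is at distance less than $h/4$ from $t$ with probability at most $1/2$. Thus at least $n/4$ points have a child as in (b).

Select $Y$ greedily from these points, subject to (a). Each $z_l$ and each selected point excludes at most $9m\sqrt n$ points. Therefore $|Y|\ge\sqrt n/(36m)-m\ge n^{1/3}$. ∎

Write $\Lambda_t=\Lambda(t,A_t)$ for $t\in Y$.

**Lemma 4.** If $t\in Y$ and $b_1,\dots,b_m\in Y\setminus\{t\}$, with repetitions allowed, then

$$\Lambda_t\not\subseteq\Lambda_{b_1}\cup\dots\cup\Lambda_{b_m}.$$

*Proof:* Consider the member of $\mathcal P_m$ given by

$$p(s)=1+(s-a_t)^2W(s),\qquad W(s)=\prod_{i=1}^m(s-b_i)^2\prod_{l=1}^{m-1}(s-z_l)^2.$$

Then $W(t)\ge1$ and $p(t)\ge h^2W(t)/16$. For $s\in A_t$ we have $|s-t|\le\sqrt n$, so Lemma 3(a) gives

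$$W(s)\le\Big(1+\frac1{4m}\Big)^{4m}W(t)\le3W(t).$$

Since $|s-a_t|\le h/Q$ and $h/Q\ge1$,

$$p(s)\le4(h/Q)^2W(t)\le\frac{64}{Q^2}\,p(t)<\frac{p(t)}{2r}.$$

The same bound holds at each $b_i$ and $z_l$, where $p=1$. Lemma 1(b) now supplies a set $S_\beta$ that contains $t$, misses $A_t$ and contains no $b_i$. The index $\beta$ belongs to $\Lambda_t$ and to no $\Lambda_{b_i}$. ∎

**Lemma 5.** If $r$ functions generate $\mathcal P_m$ on $T$, then $r\ge(mL)^2/(1536\,\nu^3)$.

*Proof:* We may assume $r\le(mL)^2$. Split each $\Lambda_t$ into $m$ parts of size at most $\kappa=\lceil\lambda/m\rceil$. By Lemma 4, one of these parts is contained in the list of no other point of $Y$. Distinct points of $Y$ give distinct such parts, so

$$n^{1/3}\le|Y|\le(B+1)^\kappa.$$

Now $B+1\le7(mL)^3\le2^{4\nu}$, and hence $\kappa\ge L/(12\nu)\ge2$. It follows that $\lambda/m\ge\kappa/2\ge L/(24\nu)$. Substituting the value of $\lambda$ completes the proof. ∎

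For Theorem 1, take $m=\lfloor d/4\rfloor$ and restrict the generators to the first $2^{\lfloor\log n\rfloor}$ points. The members of $\mathcal P_m$ have degree at most $d$ and are positive everywhere, so Lemma 5 applies.

## 3. A SMALLER SET OF GENERATORS FOR QUARTICS

In this section we prove Theorem 2. By Gale's evenness condition (see [5], Section 3.2), every polynomial of degree at most four that is nonnegative on $T$ is a nonnegative combination of the polynomials

$$p_{a,b}(t)=(t-a)(t-a-1)(t-b)(t-b-1),\qquad 0\le a<b\le n-2,$$

and the polynomials $t(n-1-t)(t-a)(t-a-1)$. The second family has $O(\log n)$ generators, by Eq. (3) with $d=2$. It remains to generate the $p_{a,b}$.

We shall generate, with only $O(\log n)$ functions, all $p_{a,b}$ for which $b-a$ lies in a range spanning many powers of two. The saving comes from letting one generator act at different scales in different parts of $T$.

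### 3.1. Induced Matchings

**Lemma 6.** Let $s$ be a positive multiple of four. Put $V=s^{2s}$, $G=V/8$ and $N=\lfloor e^{s/16}\rfloor$. On a set of $V$ vertices there are matchings $M_1,\dots,M_N$, each with $G$ pairs, such that for $x\ne y$ every pair of $M_x$ has a vertex not covered by $M_y$.

*Proof:* Form vectors $\xi_1,\dots,\xi_N\in\{0,1\}^{2s}$ by placing a single one at random in each of $s$ fixed disjoint pairs of coordinates. Then $\langle\xi_x,\xi_x\rangle=s$. For $x\neq y$, Hoeffding's inequality shows that $\langle\xi_x,\xi_y\rangle\notin[s/4,3s/4]$ with probability at most $2e^{-s/8}$. By a union bound, we can fix the vectors so that all these inner products lie in $[s/4,3s/4]$.

Take the vertex set $(\mathbb Z/s\mathbb Z)^{2s}$ and put

$$Z_x=\{v:\ \langle v,\xi_x\rangle\bmod s\in\{0,\dots,s/4-1\}\}.$$

Then $|Z_x|=V/4$. Translation by $\xi_x$ permutes $Z_x$ in cycles of even length $s$. Hence $Z_x$ has a perfect matching $M_x$ by pairs $\{v,v+\xi_x\}$. For $y\ne x$, the inner products of these two vertices with $\xi_y$ differ by a residue in $[s/4,3s/4]$. They cannot both lie in $Z_y$. ∎

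### 3.2. Periodic Copies of a Quartic Near Its Roots

A *cell of level $j$* is an interval $[i2^j,(i+1)2^j)$ with $i\in\mathbb Z$. Let

$$\beta_e(z)=\binom4ez^e(1-z)^{4-e},\qquad0\le e\le4,$$

be the Bernstein basis. Let $\Phi$ be the following set of 500 functions on $\mathbb R$, indexed by $e$ and by $0\le i<100$:

$$\varphi(t)=\begin{cases}\beta_e(t-\lfloor t\rfloor),&\lfloor t\rfloor\equiv i\pmod{100},\\0,&\text{otherwise.}\end{cases}$$

A *function of level $j$* is a linear combination of the functions $\varphi(t/2^j)$, $\varphi\in\Phi$. We call it *positive* if its coefficients are nonnegative. The members of $\Phi$ sum to one. Thus a function of level $j$ becomes positive when we add a constant that bounds the moduli of its coefficients.

Multiplying out linear factors gives the following rule.

**(5)** On any cell, each Bernstein coefficient of $\prod_{i=1}^4(t-\zeta_i)$ is an average of products $\prod_{i=1}^4(t_i-\zeta_i)$, where each $t_i$ is an endpoint of the cell.

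Fix $\eta=2^k$ with $k\ge0$ an integer. Let $p=p_{a,b}$, and suppose that $D=b-a\ge1024\eta$. Tile the line by *zones*, each made of 100 consecutive cells of level $k$.

There are 100 such tilings. In 60 of them, the cell containing $a$ has at least 20 cells on each side within its zone. The same is true of $b$, so we may choose a tiling with both properties. The zones of $a$ and $b$ are distinct. On the closure of either one, the distances to the other pair of roots lie in $[0.9D,\,1.1D]$.

**Lemma 7.** There are functions $F_0,\dots,F_k$ on $\mathbb R$ with the following properties.

(a) $F_j$ has level $j$ and coefficients of modulus at most $11\cdot4^jD^2$.

(b) For $j<k$, the difference $F_{j+1}-F_j$ is a positive function of level $j$.

(c) On the zone of $a$, the difference $p-F_k$ agrees with a positive function of level $k$.

(d) On the integers, $F_0$ agrees with a positive function of level $0$.

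The same statement holds with $b$ in place of $a$.

*Proof:* Put $h=2^j$. Let $W_j$ consist of the cell of level $j$ containing $a$, together with two cells on each side. The closure of the middle cell contains both $a$ and $a+1$. Let $F_j$ have period $10h$, equal $p$ on $W_j$, and equal $3h^2D^2$ on the rest of the period.

By rule (5), the coefficients of $p$ on a cell of level $j$ in the zone of $a$ are

- at most $(3h)^2(1.1D)^2<11h^2D^2$ in modulus, if the cell lies in $W_j$;
- at least $(2h)^2(0.9D)^2>3h^2D^2$, otherwise.

Part (a) follows from the first bound.

For (b), note that $W_j\subset W_{j+1}$ and that $W_{j+1}$ has length $10h$. Thus $W_{j+1}$ and $W_{j+1}+10h$ make up one period of $F_{j+1}-F_j$. On this period,

$$F_{j+1}(t)-F_j(t)=\begin{cases}0,&t\in W_j,\\p(t)-3h^2D^2,&t\in W_{j+1}\setminus W_j,\\12h^2D^2-p(t-10h),&t\in W_j+10h,\\9h^2D^2,&\text{otherwise.}\end{cases}$$

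All coefficients are nonnegative, and the period of 20 cells divides 100.

For (c), the cells of a zone have distinct indices modulo 100, so they may be treated separately. The difference vanishes on $W_k$. The other periodic translates of $W_k$ are at distance at least $7\eta$ from $a$ and $a+1$. On their cells within the zone, $p$ has coefficients at least $(7\eta)^2(0.9D)^2>11\eta^2D^2$. On the remaining cells $F_k=3\eta^2D^2$, and the second bound applies.

Part (d) holds because $F_0$ is nonnegative on the integers and has period ten. The argument for $b$ is the same. ∎

### 3.3. Sharing Generators Between Scales

**Lemma 8.** Let $G,N$ be as in Lemma 6, with $N\ge3$, and let $H\le N2^k$. Then $O(k+NG)$ functions generate, on $\{0,\dots,H-1\}$, all $p_{a,b}$ that have their roots in this set and satisfy $b-a\ge2^{k+10}$.

*Proof:* We construct generators for each of the 100 tilings and take their union. Fix a tiling. At most $N/100+2\le N$ zones meet $\{0,\dots,H-1\}$. Number them, and assign to zone $x$ the matching $M_x$, with pairs $\pi_{x,0},\dots,\pi_{x,G-1}$.

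Put $\ell=\lfloor k/G\rfloor$ and $k_i=k-(G-i)\ell$ for $0\le i\le G$. Then $0\le k_0<G$ and $k_G=k$. Call the levels $0,1,\dots,k_0$ and $k_1,\dots,k_G$ *special*. There are at most $2G$ of them. We use two types of generator.

*Type I.* For each zone, special level $j$ and $\varphi\in\Phi$, take the function equal to $\varphi(t/2^j)$ on that zone and zero elsewhere. There are at most $1000NG$ of these.

*Type II.* For each vertex $v$, each $0\le\mu<\ell$ and each $\varphi\in\Phi$, define on zone $x$

$$u_{v,\mu,\varphi}(t)=\begin{cases}\varphi(t/2^{k_i+\mu}),&v\in\pi_{x,i},\\0,&v\text{ is not covered by }M_x.\end{cases}$$

There are $500V\ell\le4000k$ of these.

Now let $p=p_{a,b}$, with the tiling chosen in Section 3.2. Let $x_a,x_b$ be the zones of $a,b$. By Lemma 7(b) there are coefficients $c_{j,\varphi}\ge0$ such that

$$F_{k_{i+1}}(t)-F_{k_i}(t)=\sum_{\mu<\ell}\sum_\varphi c_{k_i+\mu,\varphi}\,\varphi(t/2^{k_i+\mu})\quad\text{for all real }t.\tag{6}$$

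For each $i<G$, use Lemma 6 to choose $v_i\in\pi_{x_a,i}$ not covered by $M_{x_b}$. Set

$$U_a=\sum_{i<G}\ \sum_{\mu<\ell}\sum_\varphi c_{k_i+\mu,\varphi}\,u_{v_i,\mu,\varphi}.$$

Then $U_a=F_k-F_{k_0}$ on zone $x_a$, and $U_a=0$ on zone $x_b$. Define $U_b$ symmetrically. We show, zone by zone, that $p-U_a-U_b$ is a nonnegative combination of Type I generators on the integers.

On zone $x_a$ it equals

$$(p-F_k)+F_0+\sum_{j<k_0}(F_{j+1}-F_j).$$

Only special levels occur here, so Lemma 7 gives the assertion. Zone $x_b$ is treated in the same way.

Let $x$ be any other zone. The $i$th term of $U_a$ vanishes there unless $v_i\in\pi_{x,i'}$ for some $i'$. In that case put $\theta=2^{k_i-k_{i'}}$. Evaluating Eq. (6) at $\theta t$ shows that the term equals

$$F_{k_{i+1}}(\theta t)-F_{k_i}(\theta t).$$

These two functions have the special levels $k_{i'+1}$ and $k_{i'}$. Their coefficients are those of $F_{k_{i+1}}$ and $F_{k_i}$. If $\ell\ge1$, the bounds of Lemma 7(a), summed over all terms, total at most

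$$22D^2\sum_{i=1}^G4^{k_i}<30\eta^2D^2.$$

If $\ell=0$, then $U_a=0$. The same reasoning applies to $U_b$. Hence $60\eta^2D^2-U_a-U_b$ is a nonnegative combination of Type I generators on zone $x$.

Finally, each cell of level $k$ in zone $x$ is at distance at least $20\eta$ from both pairs of roots. Its distance from one of the pairs is at least $(D-1-\eta)/2\ge0.4D$. By rule (5), the coefficients of $p$ on this cell are at least $64\eta^2D^2$. Thus $p-60\eta^2D^2$ is also a nonnegative combination of Type I generators on zone $x$. ∎

### 3.4. Reduction to Separated Roots

**Lemma 9.** Let $H\ge2$ be a power of two, and let $\mathcal D$ be a set of positive integers less than $H/2$. Suppose $r$ functions generate, on $\{0,\dots,H-1\}$, all $p_{a,b}$ with roots in that set and $b-a\in\mathcal D$. Then $2r+O(\log(n+H))$ functions do the same on $T$.

*Proof:* After a translation by $0$ or $H/2$, the four roots lie in one cell of length $H$. We provide generators for both translations. The translated set $T$ lies in $\{0,\dots,2^M-1\}$, where $M=\lceil\log(n+H)\rceil$.

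Put $\tau_M(t)=t$. For $j=M-1,\dots,\log H$, put $\gamma_j=2^j-\tfrac12$ and

$$\tau_j=\gamma_j-|\tau_{j+1}-\gamma_j|\in\{0,\dots,2^j-1\}.$$

Suppose $f$ is a monic quartic whose roots are integers in one cell of length $H$ inside $[0,2^{j+1})$. They lie on one side of $\gamma_j$, at distances $\alpha_1,\dots,\alpha_4$ from it. Let $\tilde f=f$ if they lie on the left, and let $\tilde f(t)=f(2\gamma_j-t)$ otherwise.

Write $\sigma=|\tau_{j+1}-\gamma_j|$. The difference $f(\tau_{j+1})-\tilde f(\tau_j)$ vanishes when $\tau_{j+1}$ is on the side of the roots. On the other side it equals

$$\prod_{i=1}^4(\alpha_i+\sigma)-\prod_{i=1}^4(\alpha_i-\sigma),$$

which is a nonnegative combination of $\sigma$ and $\sigma^3$. The difference is therefore generated by four fixed functions: the positive and negative parts of $\tau_{j+1}-\gamma_j$, and their cubes.

Reflection about $\gamma_j$ preserves the form $p_{a,b}$, the value $b-a$, and the property that the roots share a cell of length $H$. Iterating leaves a polynomial of the assumed family evaluated at $\tau_{\log H}(t)$. Compose the $r$ given generators with this map. ∎

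We now prove Theorem 2. Let $L=\log n$, and let $s$ be the largest multiple of four with $s^{2s}\le\sqrt L$. Then $s=\Theta(\log L/\log\log L)$ and $NG\le L$. Put $\omega=\lfloor\log N\rfloor-12$. For large $n$, this is a positive integer of order $s$.

The polynomials with $b-a<1024$ have $O(L)$ generators. This follows from Lemma 9 with $H=2048$, starting from the indicators of single points.

For every other $p_{a,b}$ there is a multiple $k$ of $\omega$, with $0\le k\le L$, such that

$$2^{k+10}\le b-a<2^{k+10+\omega}.$$

For each such $k$, apply Lemmas 8 and 9 with $H=2^{k+\omega+12}\le N2^k$. They give $O(L)$ generators. There are at most $1+L/\omega$ values of $k$, so

$$\mathrm{xc}(4,n)=O(L^2/s)=O(L^2\log\log L/\log L).$$

The case $d=5$ follows from Eq. (3).

## 4. APPLICATION TO CONSTRAINED CURVE FITTING

In this section we transfer the two bounds to Problem SIGN.

**Lemma 10.**

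(a) If $d\ge1$ and $n-1\ge2d^2/\delta$, then $\rho(d,\delta)\le2\,\mathrm{xc}(d,n)$.

(b) If $d\ge4$ and $n^4+1\le1/\delta$, then $\rho(d,\delta)+1$ functions generate $\mathcal P_1$ on $T$.

*Proof:* For (a), introduce a free variable $\tau$. Require $q-\tau$ and $\tau/\delta-q$ to be nonnegative at the points $t/(n-1)$, $t\in T$. Each requirement can be written with linear equations and $\mathrm{xc}(d,n)$ nonnegative variables, namely the coefficients of the generators. If $q\ge\delta\|q\|$, the choice $\tau=\delta\|q\|$ satisfies both.

Conversely, the requirements imply $\tau\ge0$. Markov's inequality $\|q'\|\le2d^2\|q\|$ shows that every value of $q$ on $[0,1]$ is within $\delta\|q\|/2$ of a grid value. Hence $\|q\|\le2\tau/\delta$, and so $q\ge\tau-\delta\|q\|/2\ge0$.

For (b), take an optimal system for Problem SIGN. For each $t\in T$, the linear functional $q(t/n)$ is nonnegative on its solution set. By the Farkas lemma there are numbers $u_i(t)\ge0$ such that every solution satisfies

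$$q(t/n)=u_0(t)+\sum_{i=1}^{\rho(d,\delta)}u_i(t)\,w_i.$$

If $p\in\mathcal P_1$, then $q(z)=p(nz)$ satisfies $1\le q\le n^4+1$ on $[0,1]$. The system is therefore solvable for this $q$, and the displayed equation represents $p$. ∎

Theorem 2 and part (a) give the upper bound of Theorem 3. For the lower bound, use the largest power of two allowed in part (b), and apply Lemma 5 with $m=1$.

Table 1 summarizes the cost of making one polynomial piece convex. Its second row follows from Eq. (3) and Lemma 10(a).

| Degree of the piece | Nonnegative variables, with $\Delta=\log(1/\delta)$ |
|---|---|
| 3 | 2, with no margin needed, as in [1] |
| 4 or 5 | $O(\Delta)$ |
| 6 or 7 | between $c\Delta^2/\log^3\Delta$ and $C\Delta^2\log\log\Delta/\log\Delta$ |
| 8 or more | at least $c\Delta^2/\log^3\Delta$ |

Table 1. Cost of a Convexity Constraint as $\delta\to0$

For a continuously differentiable spline with fixed nodes, the upper bounds apply to each piece. The lower bound also applies to a single system for the whole spline, because equations forcing all pieces to be the same polynomial add no nonnegative variables.

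Three limitations should be noted. The lower bound concerns constraints fixed before the data are seen, so it does not restrict methods that add constraints adaptively. The constants in Section 3 are very large, so the improvement on Eq. (3) is only asymptotic. Finally, for $d=4,5$ the bounds of Theorems 1 and 2 still differ by a factor of order $(\log\log n)^2\log\log\log n$.
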